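# Characterizing Planes and Helicoids Among Piecewise Smooth Images Using Local Means and Local Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

The deblurring procedure of Kang, Mukherjee and Qiu decides where to act by subtracting a local median from a local linear kernel estimate. This residual is meant to be small where the intensity surface is nearly planar. We ask on which surfaces its population version vanishes for all small circular neighborhoods. Among piecewise $C^1$ surfaces on a connected domain, the answer is planes and helicoids. Without noise, we prove this for every kernel that is a polynomial in the distance to the center. In particular, a $C^1$ function whose mean equals its median on every small disc is a plane or a helicoid. We obtain the same answer for Lipschitz, radially nonincreasing kernels under a class of symmetric noise distributions that includes the normal and Laplace distributions. In both settings, the residual of any other $C^\infty$ surface is bounded below, on some open set, by a multiple of a fixed power of the bandwidth. With noise we find the best power. Without noise the power is not explicit.

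*Keywords:* Ax–Schanuel theorem; Edge detection; Helicoid; Kernel smoothing; Mean value property; Median filter.

## 1 Introduction

Many image restoration procedures treat a pixel near an edge differently from other pixels, so they need a rule for telling the two apart. Whatever the rule cannot distinguish from a plane is processed as if it were a plane. It is therefore natural to ask exactly which surfaces these are.

Kang et al. (2018) consider the model

$$Z_{ij}=u(i/n,j/n)+\varepsilon_{ij},\qquad i,j=1,\dots,n, \tag{1}$$

where the errors are independent and identically distributed, and $u=G\{f\}$ is a true image $f$ blurred by a point spread function (psf) that may depend on location. In the disc of radius $k$ pixels around a pixel $x$, they compute the local linear kernel (LLK) estimate $\hat a_n(x)$ and the center weighted median (CWM) $\tilde a_n(x)$. They deblur at $x$ when

$$e_n(x)=\hat a_n(x)-\tilde a_n(x) \tag{2}$$

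exceeds, in absolute value, a threshold of order $1/k$. Their Proposition 1 gives the limiting distribution of (2) at continuity points when $k\asymp n^\alpha$ with $\alpha<1/3$. At such bandwidths, the shape of a smooth surface does not affect the limit.

Local means and medians have been studied from several directions. Arias-Castro and Donoho (2009) compare the risks of linear and median filters. Other authors compare a local statistic with the value at the center of the neighborhood. For the mean, this gives the classical characterization of harmonic functions. For the median over circles, it forces straight level curves (Rudd and Van Dyke, 2013). Agreement with the center value up to $o(h^2)$, where $h$ is the radius, characterizes $p$-harmonic functions for suitable statistics (e.g., Manfredi et al. (2010), Hartenstine and Rudd (2011), Ishiwata et al. (2017)). Planes and helicoids also appear in a different problem, concerning surfaces in space that bisect small spheres centered on them (Nitsche, 1995; see also Magnanini et al., 2006).

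The criterion (2) compares the mean and the median with each other, and neither has to equal the center value. To our knowledge, the resulting equation has not been studied. The known second-order expansions do not settle it. Without noise they give a hyperbolic equation, which provides no regularity and has solutions with curved level sets.

This paper solves the equation for piecewise $C^1$ surfaces, under the conditions on the kernel and the noise given in Section 2. The solutions are planes and helicoids. The main step in the noise-free case is a transcendence argument about discs that are bisected by a level curve.

Section 2 states the results. Section 3 works out some examples, and Section 4 lists what remains open. The proofs are in the appendix.

## 2 Methodology

Subsection 2.1 identifies the surfaces with zero residual. Subsection 2.2 bounds the residual of other smooth surfaces from below.

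### 2.1 Invisible Surfaces

Let $\Omega\subset\mathbb R^2$ be open and connected. Write $D(x,h)$ for the closed disc with center $x$ and radius $h$, and put $D=D(0,1)$. Let $K$ be a radial probability density that vanishes outside $D$. Let $V$ be uniform on $D$ and independent of the noise $\varepsilon$. For $D(x,h)\subset\Omega$, the population versions of the three quantities in (2) are

$$M(x,h)=\int_D K(v)u(x+hv)\,dv,\qquad m(x,h)=\operatorname{median}\{u(x+hV)+\varepsilon\},\qquad e=M-m. \tag{3}$$

We consider two cases.

**Case I (no noise).** Here $\varepsilon=0$, and on $D$ the kernel is a polynomial in $|v|$.

**Case II (noise).** The kernel is Lipschitz on $\mathbb R^2$ and nonincreasing in $|v|$. The noise has a continuous, positive, even density $\psi$, and for some $c_\psi\ne0$ and $\gamma\ge1$,
$$\psi(0)-\psi(t)=c_\psi|t|^\gamma+o(|t|^\gamma)\qquad\text{as }t\to0 .$$

Case I includes the uniform, conical, biweight and tricube kernels. Case II includes normal, logistic and Student noise ($\gamma=2$) and Laplace noise ($\gamma=1$). The Epanechnikov kernel $\frac2\pi(1-|v|^2)$ used by Kang et al. (2018) is allowed in both cases.

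We call $u$ *piecewise $C^1$* if it is locally bounded and is $C^1$ outside a relatively closed edge set $\Gamma$ with the following property. Near every point of $\Gamma$ outside a finite set $\Gamma_0$, the set $\Gamma$ is a $C^1$ curve, and on each side of it $u$ is the restriction of a function that is $C^1$ near that point. Step edges, roof edges and junctions are thus allowed. Values on $\Gamma$ are ignored.

We call $u$ *invisible* if every point of $\Omega$ has a neighborhood in which $e(x,h)=0$ for all discs. If the median is not unique, $e=0$ means that $M$ is one of the medians.

A *plane* is an affine function. Identifying $\mathbb R^2$ with $\mathbb C$, a *helicoid* is a function

$$u(x)=A+B\arg(x-z_0),\qquad B\neq0,\quad z_0\notin\Omega, \tag{4}$$

where the argument has a continuous branch on $\Omega$.

**Theorem 1.** *In Case I or Case II, a piecewise $C^1$ surface is invisible if and only if it is a plane or a helicoid. For these surfaces, $e(x,h)=0$ on every disc contained in $\Omega$.*

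The idea in Case I is as follows. The level curve of the median cuts the boundary circle into arcs of angles $\pi\pm2\beta$. The bisection of area gives one algebraic relation between $\beta$ and $\tan\beta$. The mean satisfies a differential equation in $(x,h)$, and imposing it on the median gives a second relation. Both $\beta$ and $\tan\beta$ are then algebraic in quantities that each depend on only one endpoint of the arc. A theorem of Ax (1971) forces $\beta$ to be additive along the level curve, to infinite order. Only straight lines have that property.

### 2.2 Detection by Small Bandwidths

Theorem 1 alone would allow a nonzero residual to decay faster than every power of $h$. For smooth surfaces this cannot happen at all points.

**Theorem 2.** *In Case I or Case II, there is a finite $N$ with the following property. If $u\in C^\infty(\Omega)$ is neither a plane nor a helicoid, then there are a nonempty open set $\Omega_1\subset\Omega$ and constants $C,h_1>0$, depending on $u$, such that*

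$$|e(x,h)|\ge Ch^N\qquad\text{for all }x\in\Omega_1,\ 0<h\le h_1. \tag{5}$$

*In Case I, $N$ depends only on $K$. In Case II, the smallest such exponent is $N=2+\gamma$.*

This has a direct consequence for the statistic (2).

**Corollary 1.** *Consider model (1) in Case II, with $E\varepsilon^2<\infty$, $\Omega=(0,1)^2$, $u\in C^\infty(\Omega)$ and a fixed center weight. Let $k\to\infty$, and let $x_n$ be pixels whose discs $D(x_n,k/n)$ stay in a compact subset of $\Omega$.*

*(i) If $u$ is a plane or a helicoid, then $k\,e_n(x_n)=O_P(1)$, even when $k\asymp n$.*

*(ii) Otherwise, $k|e_n(x_n)|\to\infty$ in probability, provided that $x_n\in\Omega_1$, $k/n\to0$ and $k/n^{(2+\gamma)/(3+\gamma)}\to\infty$.*

For normal noise, the bandwidth condition in (ii) is $n^{4/5}\ll k\ll n$.

## 3 Analytical Study

In this section $K$ is the Epanechnikov kernel. Where $\nabla u\ne0$, we write $u_{\mathbf{nn}}$ and $u_{\mathbf{tt}}$ for the second derivatives in the direction of $\nabla u$ and in the perpendicular direction.

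### 3.1 Example with a Paraboloid

In Case I, Theorem 3.2 of Ishiwata et al. (2017) gives $m=u+h^2u_{\mathbf{tt}}/6+o(h^2)$ for $u\in C^2$ with $\nabla u\ne0$. Hence

$$e=\tfrac1{12}h^2(u_{\mathbf{nn}}-u_{\mathbf{tt}})+o(h^2). \tag{6}$$

For $u=|x|^2$ the leading term vanishes, and $M=|x|^2+h^2/3$. To find the next term, apply Lemma 1 of Appendix A to an arc of half-angle $\ell$ on the level curve $u=1$. In its notation, $|d|=\sin\ell$ and $S=\ell-\sin\ell\cos\ell$, so $t=\frac13\ell+\frac{13}{405}\ell^3+O(\ell^5)$. Also $|x|=\cos\ell+t\sin\ell$ and $h^2=(1+t^2)\sin^2\ell$. After rescaling, for $x\neq0$,

$$e(x,h)=-\frac{4h^4}{405|x|^2}+O(h^6).$$

Thus Theorem 1 does not follow from (6), and $N\ge4$ for this kernel.

### 3.2 Example with a Saddle

The saddle $u=x_1x_2$ and the helicoid are both harmonic. Neither is changed by a circularly symmetric psf that samples only points of $\Omega$, even if its extent varies with location. The residual nevertheless distinguishes them. Under $N(0,\sigma^2)$ noise, Lemma 9 gives for the saddle

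$$e(x,h)=\frac{x_1x_2}{24\sigma^2}\,h^4+o(h^4).$$

Some condition on the noise is needed for this. If $\varepsilon$ is uniform on $[-1,1]$ and $u$ varies by less than $1$ on a disc, then $m$ is the unweighted mean over that disc. Every harmonic surface is then invisible.

### 3.3 Example with a Single Bandwidth

In Case I, one bandwidth $h$ fixed in advance is not enough for Theorem 1. The function $\int K(v)\exp(zv_1)\,dv-1$ is even, entire and of exponential type, with a double zero at $z=0$. If it had no other zero, Hadamard's theorem would make it a nonzero multiple of $z^2$. It is bounded on the imaginary axis, so it has a zero $\zeta\ne0$.

On the unit square, put $u=x_1+\delta\operatorname{Re}\exp(\zeta x_1/h)$. For small $\delta>0$ this is a nonlinear increasing function of $x_1$, and $m(x,h)=u(x)=M(x,h)$.

## 4 Concluding Remarks

In Cases I and II, we have shown that the mean-minus-median residual, taken over all small bandwidths, detects every piecewise $C^1$ surface except planes and helicoids.

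Several questions remain. First, our proof gives no value for $N$ in Case I, and we do not know whether $N=4$ works for the Epanechnikov kernel. Second, we have not proved Theorem 1 for surfaces that are only continuous. Third, Case I excludes non-polynomial kernels and Case II excludes the uniform kernel. Finally, the noise-free proof uses the two endpoints of a level arc, so three-dimensional images would need a different argument.

# Appendix

## A The Disc Median

In this section there is no noise. Let $J$ be counterclockwise rotation by $\pi/2$, and put $y\times z=y_1z_2-y_2z_1$.

Suppose that $u$ is $C^1$ near $x_0$ and $\nabla u(x_0)\ne0$. As $(x,h)\to(x_0,0)$, the function $v\mapsto\{u(x+hv)-u(x)\}/h$ tends to $\nabla u(x_0)\cdot v$ in $C^1(D)$. Hence $m=u(x)+o(h)$. Moreover, if $(x,h)$ is near $(x_0,0)$ and $|c-u(x)|<h|\nabla u(x_0)|/2$, then $\{u=c\}\cap D(x,h)$ is a single arc. It meets the circle only at its endpoints, and does so transversally.

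Orient this arc by $-J\nabla u$, and call its initial and final points $P$ and $Q$. Integrating along it, define

$$d=\frac{Q-P}2,\qquad \tau=\int_P^Q\frac{|dy|}{|\nabla u|},\qquad S=\frac12\int_P^Q dy\times(y-P).$$

Thus $Jd$ points toward larger values of $u$, and $S$ is the signed area between the arc and its chord, counted as positive on the side of $Jd$. Define $t$ and $\beta=\arctan t$ by

$$x=\tfrac12(P+Q)+t\,Jd,\qquad\text{so that}\qquad h^2=(1+t^2)|d|^2. \tag{7}$$

**Lemma 1.** *In this setting, $c=m(x,h)$ if and only if*

$$S=|d|^2\,\Phi(\beta),\qquad\text{where }\ \Phi(\beta)=\frac{\beta}{\cos^2\beta}+\tan\beta. \tag{8}$$

*The function $m$ is $C^1$. With the arc taken at $c=m(x,h)$,*

$$\nabla_xm=\frac{2Jd}{\tau},\qquad h\,\partial_hm=\frac{2h^2\beta}{\tau}=\frac{2(S-t|d|^2)}{\tau}. \tag{9}$$

*Proof.* Put $A(x,h,c)=\int_{D(x,h)}\operatorname{sign}(u-c)$. The part of the disc on the $Jd$ side of the chord has area $\pi h^2/2+h^2\beta+t|d|^2$. So $A=2(h^2\beta+t|d|^2-S)$, which gives (8).

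On the circle, $u>c$ on an arc of angle $\pi+2\beta$ centered in the direction $Jd$. Differentiating the domain of integration gives $\nabla_xA=4Jd$ and $\partial_hA=4h\beta$. The coarea formula gives $\partial_cA=-2\tau$. These derivatives are continuous, so (9) follows from the implicit function theorem. $\square$

## B Technical Details

Lemmas 2–7 concern Case I. For $u\in C^1$, put $\Omega'=\{\nabla u\ne0\}$. Let $\mu(s)=\int|v|^sK(v)\,dv$ for $s>-2$. A smooth function is *flat* on a set if it and all its derivatives vanish there.

We use the following standard facts about local Sobolev spaces in the plane (Runst and Sickel, 1996).

- For $0\le\sigma\le1$, a $C^1$ change of variables preserves $H^\sigma_{loc}$, and a smooth function of continuous $H^\sigma_{loc}$ functions is in $H^\sigma_{loc}$.
- For $r>1$, a smooth function of $H^r_{loc}$ functions is in $H^r_{loc}$, and $H^r_{loc}\cdot H^\sigma_{loc}\subset H^\sigma_{loc}$ for $0\le\sigma\le r$.

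**Lemma 2.** *If $u\in C^1$ is invisible, then $u\in C^\infty(\Omega')$.*

*Proof.* Fix $x_0\in\Omega'$ and a small $h$, and let $|x-x_0|<2h$. Since $m=M$, equations (7) and (9) give

$$u(Q(x))=M(x,h),\qquad Q(x)=x-h(\cos\beta\,J\mathbf n+\sin\beta\,\mathbf n), \tag{10}$$

where $\mathbf n=\nabla_xM/|\nabla_xM|$ and $\beta/\cos\beta=\partial_hM/|\nabla_xM|$. Thus $(Q-x)/h$ is a fixed smooth function of

$$Y(x)=(\nabla_xM,\partial_hM)=\int K(v)\big(\nabla u(x+hv),\ v\cdot\nabla u(x+hv)\big)\,dv .$$

The functions $K$ and $v_iK$ have bounded variation and compact support, so their derivatives are finite measures of total mass zero. Therefore $Y$ is $C^1$, and $h|Y'|$ is at most a constant times the oscillation of $\nabla u$ on $D(x_0,3h)$. Also $Y\to(\nabla u(x_0),0)$ as $h\to0$.

For small $h$, the Jacobian matrix $Q'$ is thus within $1/2$ of the identity, and $Q$ is a $C^1$ diffeomorphism onto an open set. This set contains $x_0$, because $x\mapsto x_0+x-Q(x)$ is a contraction of $D(x_0,h)$ into itself.

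Each of $K$ and $v_iK$ is the sum of a smooth function times $\mathbf 1_D$ and a compactly supported $W^{2,1}$ function. Its Fourier transform is therefore $O(|\omega|^{-3/2})$. Suppose that $u\in H^s_{loc}(\Omega')$ for some $s\ge1$, as is true for $s=1$, and put $r=s+1/2$. Then $Y$, $M(\cdot,h)$ and $Q$ belong to $H^r_{loc}$. We now use the chain rule

$$(\nabla w)\circ Q=(Q')^{-\top}\nabla(w\circ Q). \tag{11}$$

If $r\le2$, take $w=u$. By (10), the right side of (11) is a smooth function of continuous $H^{r-1}_{loc}$ functions. So $\nabla u\in H^{r-1}$ near $x_0$.

If $r>2$, we claim that $w\circ Q\in H^\sigma_{loc}$ implies $w\in H^\sigma_{loc}$ for $0\le\sigma\le r$. This is known for $\sigma\le1$. It passes from $\sigma-1$ to $\sigma$ by (11), because $(Q')^{-\top}\in H^{r-1}_{loc}$ and $r-1>1$. Now take $w=u$ and $\sigma=r$.

In both cases $u\in H^{s+1/2}$ near the arbitrary point $x_0\in\Omega'$. Induction on $s$ and Sobolev embedding finish the proof. $\square$

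**Lemma 3.** *If $u$ is smooth on $\Omega'$, then $e$ extends smoothly to $\Omega'\times\{h=0\}$. The coefficient $c_j(x)$ of $h^j$ in its Taylor series is a polynomial in $w=1/|\nabla u|$ and the derivatives of $u$. This polynomial depends only on $j$ and $K$.*

*Proof.* The assertions are clear for $M$. For $m$, let $U(v,\lambda)$ be smooth, with $U(\cdot,\lambda_0)$ a nonzero linear function. By transversality, the area of $\{v\in D:U(v,\lambda)>c\}$ is smooth near $(\lambda,c)=(\lambda_0,0)$ and has negative $c$-derivative. So the median of $U(\cdot,\lambda)$ on $D$ is smooth in $\lambda$. Taking $U=\int_0^1v\cdot\nabla u(x+shv)\,ds$ shows that $m$ is smooth up to $h=0$.

Let $R_x$ be the rotation with columns $-wJ\nabla u$ and $w\nabla u$. Then

$$\frac wh\{u(x+hR_xv)-u(x)\}=v_2+\sum_{2\le|\alpha|\le j}h^{|\alpha|-1}b_\alpha v^\alpha+O(h^j),$$

where each $b_\alpha$ is a polynomial of the stated kind. The remainder changes the median by $O(h^j)$. The median of $v_2+\sum\lambda_\alpha v^\alpha$ is a fixed smooth function of $\lambda$ near $0$. Expand that function and multiply by $h/w=hw|\nabla u|^2$. $\square$

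**Lemma 4.** *Let $\Theta=h\partial_h$. There are polynomials $a$ and $b$ with $b(1)\ne0$ such that, for every smooth $u$, the function*

$$\mathcal LM:=\Theta^2b(\Theta)M-a(\Theta)\big(h^2\Delta_xM\big)$$

*is flat on $\{h=0\}$.*

*Proof.* Since $K$ is a polynomial in $|v|$, the function $\mu$ is rational. It is finite and positive for $s>-2$. Write $\mu(s)/\mu(s-2)=a(s)/b(s)$ in lowest terms. The ratio is finite at $s=1$, so $b(1)\neq0$.

By Pizzetti's formula for circle means, the Taylor series of $M$ is $\sum_j\mu(2j)h^{2j}\Delta^ju/(4^jj!^2)$. The series of $\mathcal LM$ has no constant term. For $j\ge1$, its coefficient of $h^{2j}\Delta^ju$ is

$$\frac{b(2j)\mu(2j)-a(2j)\mu(2j-2)}{4^{j-1}(j-1)!^2}=0.\qquad\square$$

In Lemmas 5–7, assume that $u$ is smooth near $x_0\in\Omega'$ and that all the $c_j$ vanish near $x_0$. Subtract a constant so that $u(x_0)=0$. Choose local coordinates $X(s,c)$ with

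$$X(0,0)=x_0,\qquad u(X(s,c))=c,\qquad \partial_sX=-J\nabla u(X).$$

Put $I(s,c)=\frac12\int_0^s\partial_sX\times X\,ds$. For $P=X(p,c)$ and $Q=X(q,c)$, we have

$$\tau=q-p,\qquad S=I(q,c)-I(p,c)+\tfrac12P\times Q .$$

We use these formulas for either sign of $\tau$. The functions $d_1=d/\tau$ and $S/\tau^3$ are smooth near the origin, and $d_1\ne0$ there. Since $\Phi'(0)=2$, the function

$$\beta_0(p,q)=\Phi^{-1}\big(S/|d|^2\big)\big|_{c=0}$$

is smooth near $(0,0)$ and vanishes on the diagonal.

**Lemma 5.** *There are smooth functions $\rho_1,\dots,\rho_L$ of one variable, and finitely many polynomials $F_i(p,q)$ in the quantities $\rho_l(p),\rho_l(q)$, such that*

$$\sum_iF_i(p,q)\tan^i\beta_0(p,q) \tag{12}$$

*is flat at $(0,0)$, while some $F_i$ is not flat at $(0,0)$.*

*Proof.* *Coordinates.* Regard $(p,q,c,t)$ as independent variables near the origin of $\mathbb R^4$. Define $x$ by (7), and put

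$$h=\tau|d_1|\sqrt{1+t^2},\qquad \xi=\frac{c-u(x)}h .$$

Since $c=u(Q)$ and $Q-x=\tau(d_1-tJd_1)$, the function $\xi$ is smooth. On $\{\tau=0\}$,

$$x=X(p,c),\qquad 2Jd_1=\nabla u(x),\qquad \xi=-\frac{2t|d_1|}{\sqrt{1+t^2}}. \tag{13}$$

Thus $(x,\xi)$ are coordinates on $\{\tau=0\}$. As $h/\tau$ is smooth and positive, $(x,h,\xi)$ are smooth coordinates near the origin. Where $h>0$, so are $(x,h,c)$.

*Vector fields.* In the coordinates $(x,h,c)$, define

$$W_i=\partial_{x_i}+\frac{2(Jd)_i}{\tau}\,\partial_c\quad(i=1,2),\qquad W_0=h\partial_h+\frac{2(S-t|d|^2)}{\tau}\,\partial_c,$$

and put

$$\Pi=W_0^2\,b(W_0)\,c-a(W_0)\big\{h^2(W_1^2+W_2^2)c\big\}.$$

By (9), these fields are tangent to the hypersurface $c=m(x,h)$, and they act along it as $\partial_{x_i}$ and $\Theta$. On that hypersurface, therefore, $\Pi=\mathcal Lm=\mathcal LM-\mathcal Le$. By Lemmas 3 and 4, this is $O(h^j)$ for every $j$.

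Next we compute $\Pi$ at a general point. We have

$$W_i\xi=\frac{(2Jd_1-\nabla u(x))_i}{h},\qquad W_0\xi=-\xi+\frac{2S}{\tau h}-\frac{2t|d_1|}{\sqrt{1+t^2}}.$$

By (13), both are smooth up to $h=0$, and the second vanishes there. So the three fields extend smoothly to $h=0$, and $W_0$ preserves the smooth multiples of $h^2$. Since $c=u(x)+h\xi$, each $W_0^jc$ with $j\ge1$ differs from $h\xi$ by such a multiple. Consequently,

$$\Pi=b(1)\,h\xi+O(h^2). \tag{14}$$

*Clearing denominators.* Let $\mathcal R$ be the real algebra generated by $p,q,c,t$ and by the derivatives of all orders of $X_1,X_2,I$, including order zero, evaluated at $(p,c)$ and $(q,c)$. It is closed under $\partial_p,\partial_q,\partial_c,\partial_t$. It contains $h^2$, $S$, $\tau$ and the components of $x$ and $d$.

Let $T\in\mathcal R$ be the Jacobian determinant of $(x,h^2,c)$ with respect to $(p,q,c,t)$. The map $(x,h,\xi)\mapsto(x,h^2,c)$ has determinant $2h^2$, so $T/\tau^2$ is smooth and nonzero. By Cramer's rule and $h\partial_h=2h^2\partial_{h^2}$, the three fields preserve $\mathcal R[1/(\tau T)]$. Hence $F=(\tau T)^r\Pi$ belongs to $\mathcal R$ for some integer $r\geq0$.

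At $c=0$ we can write $F=\sum_iF_i(p,q)t^i$, with the $F_i$ of the required form. Fix a small $t\neq0$ and let $q=-p\downarrow0$. By (13) and (14), $|F|\asymp\tau^{3r+1}$, so some $F_i$ is not flat at the origin.

On the other hand, if $p<q$ and $t=\tan\beta_0(p,q)$, then $\xi$ is small and Lemma 1 gives $c=m(x,h)$. So (12) is $O(\tau^j)$ on $\{p<q\}$ for every $j$. Being smooth, it is flat at the origin. $\square$

**Lemma 6.** *The function $\partial_p\partial_q\beta_0$ is flat at $(0,0)$.*

*Proof.* We use this form of Theorem 3 of Ax (1971). Let $y_1,\dots,y_r$ be complex formal power series in finitely many variables, with zero constant terms and linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_r,\exp y_1,\dots,\exp y_r)$ has transcendence degree at least $r+1$ over $\mathbb C$.

Enlarge the list $\rho_1,\dots,\rho_L$ to include $X_1(\cdot,0)$, $X_2(\cdot,0)$ and $I(\cdot,0)$. Replace every function by its Taylor series at the origin, and work in the fraction field of the power series ring.

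By Lemma 5, $\tan\beta_0$ is algebraic over the field generated over $\mathbb C$ by the $\rho_l(p)$ and $\rho_l(q)$. So are

$$\exp(2i\beta_0)=\frac{1+i\tan\beta_0}{1-i\tan\beta_0}\qquad\text{and}\qquad\beta_0=\frac{S/|d|^2-\tan\beta_0}{1+\tan^2\beta_0}.$$

Take independent variables $p_1,\dots,p_\nu,q_1,\dots,q_\nu$ with $\nu>2L$. The $\nu^2$ series $2i\beta_0(p_j,q_{j'})$ and their exponentials are all algebraic over a field with $2L\nu<\nu^2$ generators. By Ax's theorem,

$$\sum_{j,j'}\lambda_{jj'}\,\beta_0(p_j,q_{j'})=0$$

for some rational numbers $\lambda_{jj'}$, not all zero. Choose a pair with $\lambda_{jj'}\ne0$ and apply $\partial_{p_j}\partial_{q_{j'}}$. Only that term survives, which proves the lemma. $\square$

**Lemma 7.** *Near $x_0$, the level curves of $u$ are straight and $\Delta u=u_{\mathbf{nn}}=0$.*

*Proof.* Lemma 6 applies at every point of the level curve near $x_0$. So $\partial_p\partial_q\beta_0$ is flat along the diagonal. This property does not depend on the parametrization of the curve. We now use arc length, and write the unit tangent as $(\cos\phi,-\sin\phi)$, with $\kappa=\phi'$. Then

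$$S=\frac12\int_p^q\!\!\int_p^s\sin\{\phi(s)-\phi(r)\}\,dr\,ds,\qquad |d|^2=\frac14\int_p^q\!\!\int_p^q\cos\{\phi(s)-\phi(r)\}\,dr\,ds .$$

Let $q-p=2\ell$, and evaluate $\kappa$ and $\kappa''$ at $(p+q)/2$. Taylor expansion gives

$$S=\tfrac23\kappa\ell^3+\tfrac1{15}(\kappa''-2\kappa^3)\ell^5+O(\ell^6),\qquad |d|^2=\ell^2-\tfrac13\kappa^2\ell^4+O(\ell^5),$$

and hence

$$\Phi(\beta_0)=\tfrac23\kappa\ell+\big(\tfrac1{15}\kappa''+\tfrac4{45}\kappa^3\big)\ell^3+O(\ell^4). \tag{15}$$

Since $\Phi(\beta)=2\beta+\frac43\beta^3+O(\beta^5)$, we get $\partial_q\beta_0(s,s)=\kappa(s)/6$. Therefore

$$\beta_0(p,q)-\frac{\phi(q)-\phi(p)}6=-\int_p^q\!\!\int_p^s(\partial_p\partial_q\beta_0)(r,s)\,dr\,ds \tag{16}$$

is flat along the diagonal. This yields a second expansion,

$$\Phi(\beta_0)=\tfrac23\kappa\ell+\big(\tfrac19\kappa''+\tfrac4{81}\kappa^3\big)\ell^3+O(\ell^4).$$

Comparison with (15) shows that $\kappa''=\frac89\kappa^3$.

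Suppose that $\kappa\ne0$ on some arc, and use $\phi$ as the parameter there. Then $y=\kappa^2$ satisfies $d^2y/d\phi^2=\frac{16}9y$. So $y$ is a linear combination of $\exp(\pm4\phi/3)$ and has at most one real zero. It is positive on an unbounded open interval $\mathcal I$ containing the parameters of the arc. The equation

$$dX/d\phi=\pm y^{-1/2}(\cos\phi,-\sin\phi), \tag{17}$$

with the sign of $\kappa$, extends the arc to a real analytic curve on $\mathcal I$. The extension need not lie in $\Omega$.

For two points of this curve with parameters $\phi_1$ and $\phi_2$, put $\theta=(\phi_2-\phi_1)/6$ and

$$H(\phi_1,\phi_2)=S\cos^2\theta-|d|^2(\theta+\sin\theta\cos\theta).$$

This function is analytic on $\mathcal I\times\mathcal I$. By (16) it is flat at a diagonal point, so it vanishes identically. Setting $\theta=\pi/2$ gives $d=0$. Thus $X(\phi+3\pi)=X(\phi)$ whenever both parameters lie in $\mathcal I$. But by (17), the derivatives of the two sides point in opposite directions. This contradiction shows that $\kappa=0$.

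The same argument applies to all nearby level curves. The straight level curve through $x$ bisects each small disc centered at $x$, so $m(x,h)=u(x)$. Hence $0=c_2=\mu(2)\Delta u/4$. Straightness also gives $u_{\mathbf{tt}}=0$, and so $u_{\mathbf{nn}}=0$. $\square$

The next lemma is classical. For functions satisfying its equations, see Aronsson (1968) and Hoppe and Tkachev (2017). We include the short proof.

**Lemma 8.** *Let $u\in C^1(\Omega)$ be smooth on $\Omega'$, with $\Delta u=u_{\mathbf{nn}}=0$ there. Then $u$ is a plane or a helicoid.*

*Proof.* If $\Omega'$ is empty, then $u$ is constant. Otherwise $g=\partial_1u-i\partial_2u$ is holomorphic and nonzero on $\Omega'$. The condition $u_{\mathbf{nn}}=0$ reads $\operatorname{Re}(g'\bar g^2)=0$, that is, $\operatorname{Re}\,(1/g)'=0$.

On a component of $\Omega'$ we thus have $1/g=i\lambda z+\lambda'$, with $\lambda$ real. So $g$ cannot tend to zero at a boundary point of this component inside $\Omega$, and the component is all of $\Omega$. If $\lambda=0$, then $u$ is a plane. Otherwise $g=1/\{i\lambda(z-z_0)\}$ with $z_0\notin\Omega$, and integration gives (4). $\square$

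In Case II, let $M_0(x,h)=Eu(x+hV)$ and $\chi(t)=\int_0^t\psi$. The median is the unique solution of

$$E\chi\{u(x+hV)-m\}=0. \tag{18}$$

Also $\mu(2)<E|V|^2=1/2$, because $K$ is radially nonincreasing and is not constant on $D$.

**Lemma 9.** *In Case II, if $u\in C^1$, then locally uniformly*

$$e=M-M_0+o(h^2). \tag{19}$$

*If $u$ is harmonic, then locally uniformly on $\Omega'$,*

$$e=\frac{c_\psi C_\gamma}{2\psi(0)}|\nabla u|^\gamma u_{\mathbf{nn}}\,h^{2+\gamma}+o(h^{2+\gamma}),\qquad C_\gamma=E\{|V_1|^\gamma(V_1^2-V_2^2)\}>0. \tag{20}$$

*Proof.* The function $R(t)=\psi(0)t-\chi(t)$ is odd, and $R'(t)=c_\psi|t|^\gamma+o(|t|^\gamma)$. By (18) and the symmetry of $V$,

$$\psi(0)(M_0-m)=\tfrac12E\big[R\{u(x+hV)-m\}-R\{m-u(x-hV)\}\big].$$

Comparison with the tangent plane gives $m=u(x)+o(h)$. So both arguments of $R$ equal $h\nabla u(x)\cdot V+o(h)$. Put $\eta=\frac12\{u(x+hV)+u(x-hV)\}-m$. The mean value theorem gives

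$$\psi(0)(M_0-m)=h^\gamma E\big[\eta\,\{c_\psi|\nabla u(x)\cdot V|^\gamma+o(1)\}\big]. \tag{21}$$

Since $\eta=o(h)$ and $\gamma\ge1$, this proves (19).

If $u$ is harmonic, then $M=M_0=u(x)$. Hence $m=u(x)+o(h^2)$ and $\eta=\frac12h^2V^\top\nabla^2u(x)V+o(h^2)$. Take the first axis along $\nabla u(x)$ and substitute into (21). The mixed term has mean zero and $u_{\mathbf{tt}}=-u_{\mathbf{nn}}$, so (20) follows. Finally, $2C_\gamma=E\{(|V_1|^\gamma-|V_2|^\gamma)(V_1^2-V_2^2)\}>0$. $\square$

**Lemma 10.** *In either case, an invisible piecewise $C^1$ surface is $C^1$ on $\Omega\setminus\Gamma_0$.*

*Proof.* Let $x_0\in\Gamma\setminus\Gamma_0$, and rotate so that the edge is vertical there. We test rescaled limits of $u$ on the unit disc centered at $z=(\delta-1,0)$, for small $\delta>0$. The cap of this disc in $\{y_1>0\}$ has area of order $\delta^{3/2}$. The weight $K(y-z)$ on the cap is positive almost everywhere in Case I, and is $O(\delta)$ in Case II. We also use the fact that, under convergence in distribution, a limit of medians is a median.

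*Step edges.* As $r\downarrow0$, $u(x_0+ry)$ converges almost everywhere, and boundedly on the disc, to $A+\lambda\mathbf 1\{y_1>0\}$. The limit therefore has zero residual. Suppose that $\lambda\ne0$.

In Case I its only median is $A$, whereas $M\ne A$. In Case II, $M-A=O(\delta^{5/2})$. In (18) with $m=M$, the cap then contributes a term of exact order $\delta^{3/2}$, and the rest contributes $O(\delta^{5/2})$. Both cases give a contradiction, so $u$ has no jump on $\Gamma\setminus\Gamma_0$.

*Roof edges.* The tangential derivatives on the two sides now agree. So $\{u(x_0+ry)-u(x_0)\}/r$ converges locally uniformly to a function $U(y)=g\cdot y+\lambda\max(y_1,0)$, with $g\in\mathbb R^2$. Suppose that $\lambda\ne0$.

In Case I, exchange the two sides if necessary so that $g_1\ne0$. On the cap, both $U(y)-g\cdot z$ and $g\cdot(y-z)$ tend uniformly to $g_1$ as $\delta\to0$. Elsewhere on the disc they are equal. The median of $U$ is thus $g\cdot z$, but $M\ne g\cdot z$.

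In Case II, divide (18) by $r$ and let $r\to0$. This shows that $M=M_0$ for $U$. However, $|M_0-g\cdot z|\asymp\delta^{5/2}$, while $M-g\cdot z=O(\delta^{7/2})$.

Hence $\lambda=0$ in both cases, and the gradients on the two sides agree. $\square$

***Proof of Theorem 1.*** For a plane, the map $v\mapsto-v$ changes the sign of $u(x+hv)-u(x)$. For a helicoid, reflection in the line through $x$ and $z_0$ does the same. Since $K$ is radial and the noise is symmetric, $M=m=u(x)$ on every disc.

Conversely, let $u$ be invisible. By Lemma 10, it is $C^1$ on the connected set $\Omega\setminus\Gamma_0$.

In Case I, Lemma 2 makes $u$ smooth where $\nabla u\ne0$. All the $c_j$ vanish there, so Lemma 7 gives $\Delta u=u_{\mathbf{nn}}=0$.

In Case II, (19) shows that $h^{-2}(M-M_0)\to0$ locally uniformly. In the sense of distributions, the same quantity tends to $\frac14\{\mu(2)-\frac12\}\Delta u$. By Weyl's lemma, $u$ is harmonic. Then (20) gives $u_{\mathbf{nn}}=0$ where $\nabla u\neq0$.

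By Lemma 8, $u$ is a plane or a helicoid on $\Omega\setminus\Gamma_0$. The center of a helicoid cannot lie in $\Gamma_0$, because the argument has no continuous branch on a punctured disc around its center. The formula for $u$ therefore extends to $\Omega$. $\square$

***Proof of Theorem 2.*** In Case I we use the Ritt–Raudenbush basis theorem (Kolchin, 1973, Chapter III) in the following form. Consider any set of real polynomials in finitely many unknown functions of two variables and their partial derivatives. Then there is a finite subset such that every member of the set has a power in the ideal generated by that subset and all its derivatives.

Apply this to the polynomials $c_j$ of Lemma 3, with unknowns $u$ and $w$. We obtain an integer $N$, depending only on $K$, such that all the $c_j$ vanish on any open set where $c_0,\dots,c_N$ vanish.

Let $u$ be neither a plane nor a helicoid. By Lemmas 7 and 8, the $c_j$ do not all vanish on $\Omega'$. The smallest $j$ with $c_j\not\equiv0$ on $\Omega'$ is therefore at most $N$. Near a point where $c_j\ne0$, we have $e=c_jh^j+O(h^{j+1})$ uniformly. This gives (5).

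In Case II, if $\Delta u\ne0$ somewhere, then (19) gives $|e|\asymp h^2$ near that point. If $u$ is harmonic, Lemma 8 provides a point of $\Omega'$ with $u_{\mathbf{nn}}\ne0$, and (20) gives (5) with $N=2+\gamma$. Applying (20) to $u=x_1x_2$ shows that no smaller exponent works. $\square$

***Proof of Corollary 1.*** Put $h=k/n$. The pixel neighborhood is symmetric, so the LLK estimate is the $K$-weighted average of the observations. Its variance is $O(k^{-2})$. Its expectation is a ratio of Riemann sums of uniformly Lipschitz functions with mesh $1/k$, so it equals $M(x_n,h)+O(1/k)$.

The CWM is a median of a weighted empirical distribution function $\hat F$. Uniformly for bounded $c$, the variable $\hat F(c)$ has variance $O(k^{-2})$ and expectation

$$\tfrac12+E\chi\{c-u(x_n+hV)\}+O(1/k).$$

The main term equals $1/2$ at $c=m(x_n,h)$, and its derivative in $c$ is bounded away from zero on bounded sets. Chebyshev's inequality at $c=m(x_n,h)\pm C/k$, with $C$ large, gives $\tilde a_n(x_n)=m(x_n,h)+O_P(1/k)$. Hence

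$$k\,e_n(x_n)=k\,e(x_n,k/n)+O_P(1).$$

Part (i) now follows from Theorem 1. Part (ii) follows from Theorem 2, since $k(k/n)^{2+\gamma}\to\infty$. $\square$
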